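\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sall}{\mathcal S_{\mathrm{all}}}
\newcommand{\K}{\mathcal K}
\newcommand{\TT}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}

\title{The Price of Complex Poles in Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of controlling a known, fully observed linear system against linear policies with stability margin $\gamma\le1/10$. Disturbances are bounded and adversarial, costs are convex with linearly growing gradients, and comparators have bounded gain and a well-conditioned eigenbasis. With $d\ge3$ states, $n$ inputs and $T\gtrsim1/\gamma$ rounds, the worst-case regret is of order $\gamma^{-2}\min\{T,\sqrt{rT/\gamma}\}$, with no logarithmic gap. Here $r=\min\{d,nN\}$, and $N$ is the number of arcs of radius $\gamma$ needed to cover the allowed arguments of the closed-loop poles. For large $d$ and $T$, the real poles assumed in spectral control therefore give $\gamma^{-5/2}\sqrt{nT}$, whereas complex poles give $\gamma^{-3}\sqrt{nT}$. For Lipschitz costs and long horizons, we also find the sharp dependence on the recovery time of the system.
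\end{abstract}

\section{Introduction}
In online control, a learner steers a linear dynamical system (LDS)
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^n,\quad x_0=0,
\]
while an adversary chooses the disturbances $w_t$ and convex costs $c_t$. The learner knows $(A,B)$, and sees $c_t$ and $x_{t+1}$ after committing to $u_t$.

\paragraph{Regret and the Stability Margin.}
Performance is measured against a class $\cS$ of feedback laws $u_t=Kx_t$:
\[
\mathrm{Regret}_T(\cS)=\sum_{t<T}c_t(x_t,u_t)-\inf_{K\in\cS}\sum_{t<T}c_t(x^K_t,u^K_t).
\]
The poles of a comparator, meaning the eigenvalues of $A+BK$, have modulus at most $1-\gamma$. Brahmbhatt, Buzaglo, Druchyna and Hazan \cite{osc} require in addition that $A+BK$ be diagonalizable with nonnegative real poles. Their Online Spectral Control (OSC) algorithm uses polylogarithmically many filters and has stated regret $\tilde O(\gamma^{-4}\sqrt T)$. They compare this with $\tilde O(\gamma^{-5.5}\sqrt T)$ for the method of \cite{gpc}, which allows complex poles.

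We ask how far the exponent $4$ can be lowered, and whether real poles make regret smaller or only make policies easier to represent.

\subsection{Our Contributions}
The rates in this subsection treat the conditioning constant $\kappa\ge2$ as fixed and assume $\gamma\le1/10$, $d\ge3$ and a long horizon.

\medskip\noindent\textbf{The Optimal Rate for Real Poles:}
In the setting of \cite{osc}, the minimax regret is of order $\gamma^{-5/2}\sqrt{\min\{d,n\}T}$. The spectral controllers of \cite{osc} attain it once gradient descent is run in a different norm.

\medskip\noindent\textbf{A Separation from Complex Poles:}
With complex poles, a single input can tune about $1/\gamma$ resonances independently, and each must be learned separately. When $d\ge n/\gamma$ this raises the optimal exponent from $5/2$ to $3$, regardless of the learner's time or memory. We give the rate for every conjugation-symmetric set of pole directions that includes the positive axis.

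\medskip\noindent\textbf{Dimension and Recovery:}
Xu \cite{xu} leaves open the sharp dependence of the regret on the dimension and on the cost $\tau$ of recovering from a state error. For Lipschitz costs, $60\le\tau\le1/\gamma$ and unrestricted poles, we show that the worst-case rate is $\gamma^{-1}\sqrt{\min\{d,n\tau\}\,\tau T}$.

\begin{table}[H]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Comparators}&\textbf{Regret}\\
\midrule
GPC \cite{gpc}, as reported in \cite{osc}&strongly stable&$\tilde O(\gamma^{-5.5}\sqrt T)$\\
OSC \cite{osc}&real poles&$\tilde O(\gamma^{-4}\sqrt T)$\\
Distributed OSC \cite{chang}&real poles&$\tilde O(\gamma^{-3}\sqrt T)$\\
\midrule
Theorem \ref{thm:main}&real poles&$\Theta(\gamma^{-5/2}\sqrt{\min\{d,n\}T})$\\
Theorem \ref{thm:main}&poles with $|\arg\lambda|\le\varphi$&$\Theta(\gamma^{-5/2}\sqrt{\min\{d,n+n\varphi/\gamma\}T})$\\
Theorem \ref{thm:main}&strongly stable&$\Theta(\gamma^{-5/2}\sqrt{\min\{d,n/\gamma\}T})$\\
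\bottomrule
\end{tabular}
\caption{Long-horizon regret under Assumption \ref{asm}. The first three rows show only $\gamma$ and $T$.}
\end{table}

\subsection{Related Work}
\textbf{Online Nonstochastic Control:}
Strong stability comes from \cite{cohen}, its diagonal version from \cite{log}, and gradient descent over disturbance feedback from \cite{gpc}. Kumar, Dean and Kleinberg \cite{kdk} sharpened the analysis using exponentially weighted norms, which we also use.

The closest work is Xu's \cite{xu}, which reduces control to learning with switching costs. With the Lipschitz and recovery constants fixed, it obtains $O(\gamma^{-1}\sqrt{dT})$ regret against state feedback, together with a lower bound on a scalar system. It also learns in the space of system responses \cite{sls} and combines this with spectral filters. Our analysis of the tracking error is Xu's, and we claim no novelty for the case $r=d$ of our upper bounds. The new parts are the effective dimension $r$ and the matching lower bound.

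\medskip\noindent\textbf{Lower Bounds with Memory:}
Random signs held constant over blocks are a standard device, used in \cite{kdk} for abstract losses with memory. Our task is to realize $r$ independent problems of this kind in one controllable system with few inputs and well-conditioned static comparators.

\medskip\noindent\textbf{Matrix Perturbation and Pole Placement:}
Writing $f(F)-f(F_0)$ entrywise in two eigenbases is classical; see \cite{gil} on diagonalizable matrices. Rational functions are used in \cite{bcks} to compute low-rank updates of matrix functions. We dominate differences of powers by differences of resolvents instead of approximating them, which avoids logarithms. The role of Cauchy matrices in single-input pole placement is known \cite{mx}, and we bound them by Hilbert's inequality \cite{mv}.

\section{Algorithm and Main Result}
\subsection{Algorithm}
Algorithm \ref{alg} is projected gradient descent over disturbance feedback. It measures a parameter by the size $\norm{M}_*$ of the closed-loop response that the parameter produces. This norm, the set $\K$ and the losses $\ell_t$ are given in Definition \ref{def:resp}.

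\begin{algorithm}[H]
\caption{Gradient Descent in the Response Norm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, any $K_0\in\cS$, step size $\eta$. Set $M^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Play $u_t=K_0x_t+\sum_{k<t}M^t_kw_{t-1-k}$.
\STATE Observe $c_t$ and $x_{t+1}$, and recover $w_t$.
\STATE Set $M^{t+1}=\Pi_\K[M^t-\eta\nabla\ell_t(M^t)]$, with subgradient and projection taken in $\norm{\cdot}_*$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}
Section \ref{sec:prelim} defines the class $\cS_Z$ of policies whose poles have directions in $Z$, the class $\Sall$ with no spectral restriction, and their covering numbers $N(\delta)$. Throughout, $\cS$ is one of these classes, $0<\gamma\le1/10$, and
\[
r(\delta)=\min\{d,\;nN(\delta)\},\qquad r=r(\gamma).
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption \ref{asm}, let
\[
\mathcal R=\frac{GW^2}{\gamma^2}\min\Big\{T,\sqrt{rT/\gamma}\Big\}.
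\]
\begin{enumerate}
\item[(i)] On every system with $\cS\ne\emptyset$, Algorithm \ref{alg} has regret at most $C_\kappa\mathcal R$. The step size is $\eta=\gamma^{3/2}\sqrt{r/T}/(GW^2)$ if $T\ge r/\gamma$, and $\eta=0$ otherwise.
\item[(ii)] Let $\kappa\ge2$, $d\ge3$, $n\ge1$ and $T\ge C/\gamma$. There are a controllable system with $\norm B\le1$ and $0\in\cS$, a fixed disturbance sequence, and an oblivious random cost sequence, on which every randomized algorithm has expected regret at least $c\mathcal R$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $G,W$ and $\kappa\ge2$, and let $d\ge n/\gamma$ and $T\ge Cn/\gamma^2$. The worst-case minimax regret is $\Theta(\gamma^{-5/2}\sqrt{nT})$ against the diagonalizably stable policies of \cite{osc}. It is $\Theta(\gamma^{-3}\sqrt{nT})$ if their poles may be complex, and also against all strongly stable policies.
\end{corollary}

For example, let $\gamma=T^{-a}$ with $0<a<1$, fix $n$, and leave $d$ unrestricted. Sublinear regret is then possible exactly when $a<1/5$ for real poles, and exactly when $a<1/6$ for complex poles.

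Part (ii) also shows that the main bound of \cite{osc} needs an additional dimension factor. For $n=d$, $\gamma=1/10$ and $T=10d$ large, every algorithm has regret $\Omega(T)$. The analysis there bounds the comparator's parameters in operator norm, while gradient descent pays for their Frobenius norm.

\begin{theorem}[Recovery Time]\label{thm:rec}
Suppose that $\norm{w_t}\le W$ and that the costs are convex and $L$-Lipschitz. For $1\le\tau\le1/\gamma$ let $\mathcal R_\tau=LW\gamma^{-1}\sqrt{r(1/\tau)\,\tau T}$.
\begin{enumerate}
\item[(i)] Regret $C_\kappa\mathcal R_\tau$ is achievable on every $\tau$-recoverable system with $\cS\neq\emptyset$.
\item[(ii)] If $\kappa\ge2$, $d\ge3$, $\tau\ge60$ and $T\ge Cr(1/\tau)/(\gamma^2\tau)$, then on some such system an oblivious adversary forces expected regret $c\mathcal R_\tau$ on every algorithm.
\end{enumerate}
\end{theorem}

\paragraph{Proof Roadmap.}
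Section \ref{sec:overview} derives Theorem \ref{thm:main} from three lemmas, which are proved in Sections \ref{sec:pert}--\ref{sec:hard}. Section \ref{sec:rec} proves Theorem \ref{thm:rec}. Section \ref{sec:spec} treats spectral controllers.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, $\TT$ for the unit circle, and $z_t=(x_t,u_t)$. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$. All three may change between occurrences.

\subsection{Setting}
We use the normalization of \cite{gpc,osc}.

\begin{assumption}\label{asm}
The disturbances satisfy $\norm{w_t}\le W$ and the costs are convex. For every $D>0$, at points with $\norm x,\norm u\le D$, the $x$-part and $u$-part of each subgradient of $c_t$ have norm at most $GD$.
\end{assumption}

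The upper bound uses this only for $D$ of order $W/\gamma$. The costs in the lower bound satisfy it for all $D$.

\begin{definition}
Let $Z\subseteq\TT$ contain $1$ and be closed under conjugation. The class $\cS_Z$ consists of the real $K$ such that $A+BK=H\Lambda H^{-1}$, where $\norm K,\norm H,\norm{H^{-1}}\le\kappa$ and $\Lambda$ is diagonal with entries in $\{\rho\zeta:0\le\rho\le1-\gamma,\ \zeta\in Z\}$. Its covering number $N(\delta)$ is the least number of closed arcs of radius $\delta$ that cover $Z$.

The class $\Sall$ consists of the real $K$ with $\norm K\le\kappa$ and $\norm{(A+BK)^k}\le\kappa^2(1-\gamma)^k$ for all $k\ge0$. For this class we set $N(\delta)=1/\delta$.
\end{definition}

The class of \cite{osc} is $\cS_{\{1\}}$, for which $N\equiv1$. The strongly stable policies lie between $\cS_\TT$ and $\Sall$, and these two classes have covering numbers of the same order.

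\begin{definition}[after \cite{xu}]
A system is \emph{$\tau$-recoverable} if for every $e_0\in\mathbb R^d$ there are inputs $v_k$ such that $e_{k+1}=Ae_k+Bv_k$ satisfies $\sum_{k\ge0}\norm{(e_k,v_k)}\le\tau\norm{e_0}$.
\end{definition}

\section{Analysis Overview}\label{sec:overview}
Fix $K_0\in\cS$ and write $F_0=A+BK_0$.

\begin{definition}\label{def:resp}
For a sequence $M=(M_k)_{k<T}$ of $n\times d$ matrices, put
\[
X_0=0,\quad X_{k+1}=F_0X_k+BM_k,\quad U_k=K_0X_k+M_k,\quad \Phi_k(M)=\begin{pmatrix}X_k\\U_k\end{pmatrix},
\]
\[
\norm M_*^2=\sum_{k<T}e^{\gamma k/2}\norm{\Phi_k(M)}_F^2,\qquad
\K=\Big\{M:\sum_{k<T}\norm{\Phi_k(M)}\le\frac{5\kappa^3}\gamma\Big\}.
\]
Let $z_t(M)$ be the trajectory of the fixed policy $u_t=K_0x_t+\sum_{k<t}M_kw_{t-1-k}$, and let $\ell_t(M)=c_t(z_t(M))$.
\end{definition}

The map $\Phi$ is linear and injective, so $\norm\cdot_*$ is a Euclidean norm. By induction, $z_t(M)=z_t^{K_0}+\sum_{k<t}\Phi_k(M)w_{t-1-k}$, so $\ell_t$ is convex. Cauchy--Schwarz gives
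\begin{equation}\label{eq:cs}
\sum_k\norm{\Phi_k(M)}\le\frac{2\norm M_*}{\sqrt\gamma},\qquad
\norm{z_t(M)-z_t(M')}\le\frac{2W}{\sqrt\gamma}\norm{M-M'}_*.
\end{equation}

\begin{lemma}\label{lem:size}
For $K\in\cS$ let $M^K_k=(K-K_0)(A+BK)^k$. Then $z_t(M^K)=z_t^K$, and
\[
\sum_k\norm{\Phi_k(M^K)}\le4\kappa^3/\gamma,\qquad \norm{M^K}_*^2\le C_\kappa r/\gamma.
\]
\end{lemma}

\begin{lemma}\label{lem:learn}
Let $T\ge r/\gamma$. Run Algorithm \ref{alg} with the step size of Theorem \ref{thm:main}, projecting onto a closed convex set $\K'\subseteq\K$ that contains $0$. For every $M\in\K'$,
\[
\sum_{t<T}\big(c_t(z_t)-\ell_t(M)\big)\le C_\kappa\mathcal R\,\big(1+\gamma\norm M_*^2/r\big).
\]
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $\kappa\ge2$, $d\ge3$, $\gamma\le\delta\le1/10$ and $T\ge C\delta/\gamma^2$. There is a controllable, $(6/\delta)$-recoverable system with $\norm B\le1$ and $0\in\cS_Z$, together with fixed disturbances of norm at most $1$ and oblivious random convex $1$-Lipschitz costs, on which every algorithm satisfies
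\[
\mathbb E\,\mathrm{Regret}_T(\cS_Z)\ge\frac c\gamma\min\Big\{\frac{\gamma T}\delta,\sqrt{\frac{r(\delta)T}\delta}\Big\}.
\]
If $\delta=\gamma$, the costs vanish whenever $\norm x,\norm u\le c'/\gamma$, for an absolute constant $c'>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $T\ge r/\gamma$, part (i) follows from Lemmas \ref{lem:size} and \ref{lem:learn}. For smaller $T$ the algorithm plays $K_0$. Every policy in $\cS$ has $\norm{z_t^K}\le2\kappa^3W/\gamma$, so each round contributes at most $C_\kappa GW^2/\gamma^2$.

For (ii), it suffices to treat $\cS_Z$, because $\Sall\supseteq\cS_\TT$ and covering $\TT$ takes at least $1/\gamma$ arcs. Apply Lemma \ref{lem:hard} with $\delta=\gamma$ and multiply the costs by $c'/\gamma$. Their subgradients vanish when $D<c'/\gamma$ and have norm at most $c'/\gamma$ everywhere. Hence Assumption \ref{asm} holds with $G=W=1$, and the expected regret is at least $c\mathcal R$. For general $G,W$, use the disturbances $Ww_t$ and the costs $GW^2c_t(z/W)$.
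\end{proof}

\section{Perturbation Results}\label{sec:pert}
Two closed-loop matrices differ by rank at most $n$. The difference of their $k$th powers can have rank $nk$, but the difference of their resolvents still has rank at most $n$. We show that one resolvent per arc controls the powers. Fix $k\ge1$, and for $\omega\in\TT$ let
\[
g_\omega(\lambda)=\frac1{(k+1)\omega-k\lambda}.
\]
Note that $|g_\omega|\le1$ on the closed unit disc.

\begin{lemma}\label{lem:scalar}
Let $\lambda=(1-s)\zeta$, where $\zeta\in\TT$ and $|\zeta-\omega|\le s\le1$. If $|\mu|\le|\lambda|$, then
\[
|\lambda^k-\mu^k|\le Ce^{-ks/2}\,|g_\omega(\lambda)-g_\omega(\mu)|.
\]
\end{lemma}
\begin{proof}
Put $a=1+2ks$ and $y=k|\lambda-\mu|$. Then $|(k+1)\omega-k\lambda|\le a$ and $|(k+1)\omega-k\mu|\le a+y\le a(1+y)$. Therefore
\[
|g_\omega(\lambda)-g_\omega(\mu)|\ge\frac y{a^2(1+y)}\ge\frac{\min\{1,y\}}{2a^2}.
\]
On the other hand, $|\lambda^k-\mu^k|\le(1-s)^{k-1}\min\{2,y\}\le2e^{1-ks}\min\{1,y\}$. The claim follows because $a^2e^{-ks/2}\le C$.
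\end{proof}

\begin{lemma}\label{lem:frob}
Let $K,K_0\in\cS_Z$, $F=A+BK$ and $0<\delta\le1$. Let $\nu$ be the total number of eigenvalues of $F$ and $F_0$, with multiplicity, whose modulus exceeds $1-\delta$. Then
\[
\norm{F^k-F_0^k}_F^2\le C\kappa^8\big(nN(\delta)+\nu\big)e^{-\gamma k}.
\]
\end{lemma}
\begin{proof}
Write $F=H\Lambda H^{-1}$ and $F_0=H_0\Lambda_0H_0^{-1}$, with eigenvalues $\lambda_i$ and $\mu_j$. Let $P=H^{-1}H_0$, so $\norm P\le\kappa^2$. For any function $f$ on the spectra,
\begin{equation}\label{eq:entry}
H^{-1}\big(f(F)-f(F_0)\big)H_0=f(\Lambda)P-Pf(\Lambda_0)=\big[(f(\lambda_i)-f(\mu_j))P_{ij}\big]_{ij}.
\end{equation}
For $f=g_\omega$ this matrix has norm at most $2\kappa^2$. Its rank is at most $n$, since $g_\omega(F)-g_\omega(F_0)=k\,g_\omega(F)B(K-K_0)g_\omega(F_0)$. Hence
\begin{equation}\label{eq:res}
\sum_{i,j}|g_\omega(\lambda_i)-g_\omega(\mu_j)|^2|P_{ij}|^2\le4\kappa^4n.
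\end{equation}

Now take $f(\lambda)=\lambda^k$ in \eqref{eq:entry}. The $\nu$ rows and columns indexed by eigenvalues of modulus above $1-\delta$ contribute at most $4\kappa^4\nu e^{-2\gamma k}$ to the squared Frobenius norm. For any other entry, whichever of $\lambda_i,\mu_j$ has larger modulus equals $(1-s)\zeta$ with $\zeta\in Z$ and $s\ge\max\{\delta,\gamma\}$. Let $\Omega$ be the set of centers of an optimal cover of $Z$ at radius $\delta$. Some $\omega\in\Omega$ has $|\zeta-\omega|\le s$, so Lemma \ref{lem:scalar} gives
\[
|\lambda_i^k-\mu_j^k|^2\le Ce^{-\gamma k}\sum_{\omega\in\Omega}|g_\omega(\lambda_i)-g_\omega(\mu_j)|^2.
\]
By \eqref{eq:res}, these entries contribute at most $C\kappa^4nN(\delta)e^{-\gamma k}$. Undoing the change of bases costs a factor $\kappa^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
With $F=A+BK$, induction gives $X_k=F^k-F_0^k$ and $U_k=KF^k-K_0F_0^k$. This proves $z_t(M^K)=z_t^K$ and $\norm{\Phi_k(M^K)}\le4\kappa^3(1-\gamma)^k$. It remains to show that
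\begin{equation}\label{eq:phi}
\norm{X_k}_F^2+\norm{U_k}_F^2\le C_\kappa re^{-\gamma k},
\end{equation}
since summing against $e^{\gamma k/2}$ then gives the last claim.

The matrix $U_k$ has rank at most $\min\{d,n\}\le r$, and $X_k$ has rank at most $d$. So we need only $\norm{X_k}_F^2\le C_\kappa nN(\gamma)e^{-\gamma k}$. For $\cS_Z$ this is Lemma \ref{lem:frob} with $\delta=\gamma$ and $\nu=0$. For $\Sall$, the matrix $X_k=\sum_{j<k}F^{k-1-j}B(K-K_0)F_0^j$ has rank at most $nk$, and $ke^{-\gamma k}\le1/\gamma$.
\end{proof}

\section{Learning Results}\label{sec:learn}
\begin{proof}[Proof of Lemma \ref{lem:learn}]
On $\K$ we have $\norm{z_t(M)}\le7\kappa^3W/\gamma$. Assumption \ref{asm} and \eqref{eq:cs} therefore give $\norm{\nabla\ell_t(M^t)}_*\le C_\kappa GW^2\gamma^{-3/2}$. The standard guarantee for projected gradient descent \cite{zink} is
\begin{equation}\label{eq:ogd}
\sum_t\big(\ell_t(M^t)-\ell_t(M)\big)\le\frac{\norm M_*^2}{2\eta}+\frac\eta2\sum_t\norm{\nabla\ell_t(M^t)}_*^2.
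\end{equation}
For our $\eta$, the right side is at most $\mathcal R\gamma\norm M_*^2/r+C_\kappa\gamma\mathcal R$.

To pass to the true costs, let $e_t=x_t-x_t(M^t)$ and $\Delta_{t+1}=x_{t+1}(M^t)-x_{t+1}(M^{t+1})$. Then $e_0=0$ and, as in \cite{xu},
\begin{equation}\label{eq:track}
e_{t+1}=Ae_t+B\big(u_t-u_t(M^t)\big)+\Delta_{t+1}.
\end{equation}
Here $u_t-u_t(M^t)=K_0e_t$, so $e_{t+1}=F_0e_t+\Delta_{t+1}$. Each step has $\norm{M^{t+1}-M^t}_*\le C_\kappa\sqrt{r/T}$, and \eqref{eq:cs} gives $\norm{\Delta_t}\le C_\kappa W\sqrt{r/(\gamma T)}$. Summing the geometric series,
\[
\norm{z_t-z_t(M^t)}\le\frac{C_\kappa W}\gamma\sqrt{\frac r{\gamma T}}\le\frac{C_\kappa W}\gamma.
\]
Both points thus lie in a ball on which $c_t$ is $(C_\kappa GW/\gamma)$-Lipschitz. Hence $\sum_t|c_t(z_t)-\ell_t(M^t)|\le C_\kappa\mathcal R$.
\end{proof}

\section{A Hard System}\label{sec:hard}
We prove Lemma \ref{lem:hard}. Each input drives a bank of oscillators, and a comparator can set the damping of each frequency separately. Every oscillator feeds a second one, which the learner cannot move without paying for it. The adversary excites one frequency at a time and bets on the amplitude of the second oscillator.

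\subsection{Construction}
Let $g=1000\delta$. Call $J\subseteq Z$ \emph{admissible} if $J=\{1\}$, or if $J$ is nonempty, closed under conjugation, avoids $\pm1$, and has pairwise arc distances at least $g$. Let $p=|J|$ and
\[
V=\{y\in\mathbb C^J:y_{\bar\zeta}=\overline{y_\zeta}\}.
\]
This is a real Euclidean space of dimension $p$, and an orthonormal basis of $V$ is also one of $\mathbb C^J$. A matrix $P$ with $P_{\bar\omega\bar\zeta}=\overline{P_{\omega\zeta}}$ is real in such a basis. All system matrices and gains below respect this symmetry, so they define a real LDS with real policies.

Let $R=\operatorname{diag}(\zeta)_{\zeta\in J}$ and $A_1=(1-2\gamma)R$, with entries $a_\zeta$. Let $b=2\delta\sqrt p\,R\mathbf 1$. A \emph{cell} has state $(y,y')\in V\times V$, one input, and dynamics
\begin{equation}\label{eq:cell}
y_{t+1}=A_1y_t+bu_t+w_t,\qquad y'_{t+1}=(1-3\delta)Ry'_t+\tfrac\delta4RQy_t.
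\end{equation}
If $J=\{1\}$, set $Q=1$ and $\chi_1=0$. Otherwise set
\[
(Qy)_\zeta=\frac{y_\zeta-\chi_\zeta y_{\bar\zeta}}{1-|\chi_\zeta|^2},\qquad
\chi_\zeta=\frac{2\gamma\zeta}{\bar\zeta-a_\zeta}.
\]
The purpose of $Q$ is to cancel the conjugate frequency carried by a real input. For $\rho,\rho'\ge0$ and $\zeta,\omega\in\TT$ we have
\begin{equation}\label{eq:polar}
|\rho\zeta-\rho'\omega|^2=(\rho-\rho')^2+\rho\rho'|\zeta-\omega|^2.
\end{equation}
Distinct points of $J$ satisfy $|\zeta-\omega|\ge2g/\pi$. It follows that $|\chi_\zeta|\le0.004$ and $\norm Q\le1.01$. Also $\norm b=2\delta p\le1/5$.

The full system has $n'\le n$ cells with separate inputs, where $2pn'\le d-1$. Unused inputs have zero columns in $B$. The remaining \emph{padding} coordinates form a diagonal block with distinct entries in $(1-5\delta,1-4\delta]$, the first being $1-4\delta$. The first input drives them through a vector with no zero entry and of norm $\varepsilon\le\delta/100$, to be fixed later. Thus $\norm B\le1$.

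A \emph{probe} is a cell together with a set $\{\zeta,\bar\zeta\}\subseteq J$. Let $m_0$ be the number of probes.

\begin{lemma}\label{lem:count}
The system is controllable, and $J,n'$ can be chosen so that $m_0\ge c\,r(\delta)$.
\end{lemma}
\begin{proof}
By the Hautus test, we must check that no left eigenvector of $A$ annihilates $B$. Within a cell, the eigenvalues $a_\zeta$ and $a'_\zeta=(1-3\delta)\zeta$ are distinct. The left eigenvector for $a_\zeta$ pairs with the input vector to give $b_\zeta\ne0$. The one for $a'_\zeta$ gives a nonzero multiple of
\[
\frac\zeta{a'_\zeta-a_\zeta}-\chi_\zeta\frac{\bar\zeta}{a'_\zeta-a_{\bar\zeta}}.
\]
This is nonzero, since the first term has larger modulus by \eqref{eq:polar}. Different cells use different inputs. The padding eigenvalues are simple and their rows of $B$ are nonzero. This proves controllability.

Take a maximal $g$-separated subset of $\{\zeta\in Z:g\le\arg\zeta\le\pi-g\}$, and let $p_0$ be its size. Then $2p_0+2$ arcs of radius $g$ cover $Z$, so $N(\delta)\le2000(p_0+1)$. If $p_0=0$ or $d\le4$, choose $J=\{1\}$ and $n'=\min\{n,\lfloor(d-1)/2\rfloor\}$, so that $m_0=n'\ge c\,r(\delta)$. Otherwise let $d'=\lfloor(d-1)/4\rfloor$. Form $J$ from $p_1=\min\{p_0,d'\}$ of these points and their conjugates, and take $n'=\min\{n,\lfloor d'/p_1\rfloor\}$. Then $m_0=n'p_1\ge\min\{np_0,d'/2\}\ge c\,r(\delta)$.
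\end{proof}

\subsection{Moving many poles with one input}
We use Hilbert's inequality in the form of Montgomery and Vaughan \cite[Theorem 1]{mv}. If real numbers $t_i$ are $\Delta$-separated modulo $1$, the antisymmetric matrix with off-diagonal entries $\csc\pi(t_i-t_j)$ has norm at most $1/\Delta$. Since $e^{i\phi}-e^{i\phi'}=2ie^{i(\phi+\phi')/2}\sin\frac{\phi-\phi'}2$, it follows that
\begin{equation}\label{eq:hilbert}
\Big\|\Big[\frac{\mathbf 1_{\omega\ne\zeta}}{\zeta-\omega}\Big]_{\omega,\zeta\in J}\Big\|\le\frac\pi g.
\end{equation}

\begin{lemma}\label{lem:place}
In each cell choose dampings $s_\zeta=s_{\bar\zeta}\in[\gamma,2\delta]$, and let $\Lambda_1=\operatorname{diag}((1-s_\zeta)\zeta)$. There is a policy $K$, belonging to $\cS_Z$ with $\kappa=2$, in which each cell's input depends only on its own $y$. The closed-loop matrix of that $y$ is
\[
F_1=(I+E)\Lambda_1(I+E)^{-1},\qquad\norm E\le0.01.
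\]
Moreover $0\in\cS_Z$, and the system is $(6/\delta)$-recoverable.
\end{lemma}
\begin{proof}
Put $\lambda_\zeta=(1-s_\zeta)\zeta$ and $h_\zeta=2\gamma-s_\zeta$, so $|h_\zeta|\le2\delta$. Let $E$ have zero diagonal and, for $\omega\ne\zeta$,
\[
E_{\omega\zeta}=\frac{h_\zeta\omega}{\lambda_\zeta-a_\omega}
=\frac{h_\zeta\omega}{(1-2\gamma)(\zeta-\omega)}-\frac{h_\zeta^2\zeta\omega}{(1-2\gamma)(\zeta-\omega)(\lambda_\zeta-a_\omega)}.
\]
By \eqref{eq:hilbert}, the first terms form a matrix of norm at most $2\delta\pi/(0.8g)<0.008$. By \eqref{eq:polar}, the second terms have modulus at most $6.25\,\delta^2|\zeta-\omega|^{-2}$. Separation gives $\sum_{\omega\ne\zeta}|\zeta-\omega|^{-2}\le2\sum_{j\ge1}(\pi/(2jg))^2\le9/g^2$. So the second matrix has absolute row and column sums below $10^{-4}$, and $\norm E\le0.01$.

Let $H_1=I+E$, and let $\beta$ be the row vector with entries $h_\zeta/(2\delta\sqrt p)$, so $\norm\beta\le1$. For all $\omega,\zeta$, including $\omega=\zeta$, we have $(\lambda_\zeta-a_\omega)(H_1)_{\omega\zeta}=b_\omega\beta_\zeta$. In matrix form, $H_1\Lambda_1-A_1H_1=b\beta$. The gain $\beta H_1^{-1}$ therefore produces $F_1$, and its norm is at most $1.02$.

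Let $K$ apply these gains in all cells. For the rest of this proof, $F_1,H_1,\Lambda_1$ denote direct sums over the cells. Listing the $y$ coordinates first,
\[
A+BK=\begin{pmatrix}F_1&0\\\Gamma&A_2\end{pmatrix},
\]
where $A_2$ is diagonal, $\norm{A_2}\le1-3\delta$, and $\norm\Gamma\le1.01\delta/4+1.02\varepsilon\le0.3\delta$. Since $\norm{\Lambda_1^{-1}}\le1/(1-2\delta)$, the series
\[
Y=\sum_{k\ge0}A_2^k\,\Gamma H_1\Lambda_1^{-k-1}
\]
converges, with $\norm Y\le\norm{\Gamma H_1}/\delta\le0.31$. It solves $Y\Lambda_1-A_2Y=\Gamma H_1$. Hence $H=\left(\begin{smallmatrix}H_1&0\\Y&I\end{smallmatrix}\right)$ diagonalizes $A+BK$, and $\norm{H-I}\le1/3$. All eigenvalues have direction in $Z$ and modulus at most $1-\gamma$. So $K\in\cS_Z$ with $\kappa=2$.

The choice $s\equiv2\gamma$ gives $K=0$. The choice $s\equiv2\delta$ gives $\norm{(A+BK)^k}\le4(1-2\delta)^k$ and $\norm K\le2$. This policy removes a unit error at total cost at most $3\cdot4/(2\delta)=6/\delta$.
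\end{proof}

Our comparators $K^\theta$ assign a bit $\theta_i\in\{0,1\}$ to each probe $i$ and give it damping $(2-\theta_i)\gamma$. Under disturbances of norm at most $1$, they keep $\norm{x_t}\le4/\gamma$ and $\norm{u_t}\le8/\gamma$.

\subsection{Reading one bit}
Split time into blocks of length $T_0=\lfloor1/\delta\rfloor$. The first block is idle. It is followed by $m\le m_0$ \emph{phases} of $q$ blocks each, assigned to distinct probes. Any remaining rounds are idle.

During the phase of a probe, the $y$ coordinates of its cell receive
\[
w_t=\frac12\sum_{\omega\in\{\zeta,\bar\zeta\}}\omega^{t+1}\mathbf e_\omega,
\]
where $\mathbf e_\omega$ is a coordinate vector and the sum has one term if $\zeta=1$. The first padding coordinate receives $1/2$ in every round. There are no other disturbances, so the total disturbance has norm at most $1$.

Let $x_t^0$ be the trajectory under zero input, which is deterministic. For $t$ in a phase and a state $x$, let $(\tilde y,\tilde y')$ be the part of $x-x_t^0$ in the probed cell. Define the affine, $40$-Lipschitz functions
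\[
\xi_t(x)=12\re(\zeta^{-t}\tilde y'_\zeta)-\frac1{8\gamma},\qquad
\psi_t(x)=\re\Big(\zeta^{-t}\big(3(Q\tilde y)_\zeta-36\tilde y'_\zeta\big)\Big).
\]
By \eqref{eq:cell}, within a phase and under \emph{any} inputs,
\begin{equation}\label{eq:move}
\xi_{t+1}(x_{t+1})-\xi_t(x_t)=\delta\,\psi_t(x_t).
\end{equation}

\begin{lemma}\label{lem:read}
Let the phase of probe $i$ start at time $t_0$, and let $x_t^\theta$ be the state under $K^\theta$. There is a number $\xi^*$, depending on $i$ and $\theta$, such that $(2\theta_i-1)\xi^*\ge1/(10\gamma)$ and, throughout the phase,
\[
|\xi_t(x_t^\theta)-\xi^*|+|\psi_t(x_t^\theta)|\le C\gamma^{-1}(1-\gamma)^{t-t_0}.
\]
\end{lemma}
\begin{proof}
Under either $K^\theta$ or $0$, the state of the cell is its sinusoidal steady state plus a transient of norm at most $C\gamma^{-1}(1-\gamma)^{t-t_0}$. It therefore suffices to evaluate $\xi_t$ and $\psi_t$ on the steady states.

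The steady state of $y$ is $\frac12\sum_{\omega\in\{\zeta,\bar\zeta\}}\omega^{t+1}(\omega-F_1)^{-1}\mathbf e_\omega$. So the coefficient of $\zeta^t$ in $\tilde y_\zeta$ is
\[
\alpha=\frac\zeta2\big[(\zeta-F_1)^{-1}-(\zeta-A_1)^{-1}\big]_{\zeta\zeta}.
\]
Let $P=(\zeta-\Lambda_1)^{-1}$, so $\norm P\le1/\gamma$. The matrix $(\zeta-F_1)^{-1}-P=(EP-PE)(I+E)^{-1}$ has norm at most $0.021/\gamma$. Since $\zeta P_{\zeta\zeta}=1/((2-\theta_i)\gamma)$,
\begin{equation}\label{eq:alpha}
\Big|\alpha-\frac{\theta_i}{4\gamma}\Big|\le\frac{0.011}\gamma.
\end{equation}

We claim that $(Q\tilde y)_\zeta=\alpha\zeta^t$. This is immediate if $\zeta=1$. Otherwise the steady input is real, so it equals $\upsilon\zeta^t+\bar\upsilon\bar\zeta^t$ for some $\upsilon\in\mathbb C$. Compare coefficients in $\tilde y_{t+1}=A_1\tilde y_t+bu_t$. This gives $\alpha=|b_\zeta|\upsilon/(2\gamma)$, and shows that the coefficient of $\bar\zeta^t$ in $\tilde y_\zeta$ is $b_\zeta\bar\upsilon/(\bar\zeta-a_\zeta)=\chi_\zeta\bar\alpha$. Substituting $\tilde y_\zeta=\alpha\zeta^t+\chi_\zeta\bar\alpha\bar\zeta^t$ and its conjugate into the definition of $Q$ proves the claim.

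By \eqref{eq:cell}, the steady value of $\tilde y'_\zeta$ is then $\alpha\zeta^t/12$. Hence $\psi_t=0$ and $\xi_t=\re\alpha-1/(8\gamma)$. Take this as $\xi^*$ and apply \eqref{eq:alpha}.
\end{proof}

\subsection{The adversary}
\begin{proof}[Proof of Lemma \ref{lem:hard}]
Draw an independent uniform sign for each block, and let $\sigma_t$ be the sign of the block containing $t$. Put $f_t=\sigma_t\xi_t+|\psi_t|$ during phases and $f_t=0$ in idle rounds. There is an absolute $C_1$ such that $|f_t(x)|\le C_1/\gamma$ whenever $\norm x\le4/\gamma$. Let $\pi_t(x)$ be the first padding coordinate of $x-x_t^0$, and define
\[
\hat c_t(x,u)=\big[f_t(x)+C_1/\gamma+30C_1\pi_t(x)\big]_++\big[\norm u-8/\gamma\big]_+,
\]
omitting the first term in idle rounds. These costs are nonnegative, convex and $C$-Lipschitz. The costs in the lemma are $\hat c_t/C$.

\medskip\noindent\emph{Behavior near the origin.}
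Suppose $\delta=\gamma$. For $t\ge T_0$ we have $\pi_t(0)=-(1-(1-4\gamma)^t)/(8\gamma)\le-1/(10\gamma)$. The expression inside the first bracket is thus at most $-C_1/\gamma$ at $x=0$. It is $C$-Lipschitz, so $\hat c_t$ vanishes when $\norm x,\norm u\le c'/\gamma$.

\medskip\noindent\emph{Reduction to $f_t$.}
Under any inputs, $\sum_t|\pi_t(x_t)|\le\frac\varepsilon{4\delta}\sum_t\norm{u_t}$. Choose $\varepsilon$ so small that $30C_1\varepsilon/(4\delta)\le\gamma/(8T)$. Then
\[
30C_1\sum_t|\pi_t(x_t)|\le1+\sum_t\big[\norm{u_t}-8/\gamma\big]_+.
\]
Write $b_0=mqT_0C_1/\gamma$. The learner's total cost is at least $\sum_tf_t(x_t)+b_0-1$. For $K^\theta$ the input penalty vanishes and $f_t+C_1/\gamma\ge0$, so its total cost is at most $\sum_tf_t(x_t^\theta)+b_0+1$.

\medskip\noindent\emph{The learner.}
We may assume that its expected cost is finite. The input penalty then makes all its inputs and states integrable. On a block starting at time $t_1$, identity \eqref{eq:move} gives
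\[
\sum_{t\in\text{block}}f_t(x_t)\ge T_0\,\sigma_{t_1}\xi_{t_1}(x_{t_1})+(1-\delta T_0)\sum_{t\in\text{block}}|\psi_t(x_t)|.
\]
The last term is nonnegative, and $x_{t_1}$ is independent of $\sigma_{t_1}$. Hence $\mathbb E\sum_tf_t(x_t)\ge0$.

\medskip\noindent\emph{The comparator.}
Let $S_i$ be the sum of the $q$ signs in the phase of probe $i$, and set $\theta_i=1$ exactly when $S_i<0$. Set the bits of unused probes to $0$. By Lemma \ref{lem:read},
\[
\sum_tf_t(x_t^\theta)\le\sum_{i=1}^m\Big(-\frac{T_0|S_i|}{10\gamma}+\frac C{\gamma^2}\Big).
\]
H\"older's inequality and $\mathbb ES_i^4\le3q^2$ give $\mathbb E|S_i|\ge\sqrt{q/3}$. Also $T_0\ge0.9/\delta$. The expected regret for the costs $\hat c_t$ is therefore at least
\[
m\Big(\frac{\sqrt q}{20\gamma\delta}-\frac C{\gamma^2}\Big)-2\ge\frac{m\sqrt q}{40\gamma\delta},
\]
provided that $q\ge q_0=\lceil C_2\delta^2/\gamma^2\rceil$ for a large absolute constant $C_2$.

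\medskip\noindent\emph{Choice of $m$ and $q$.}
Since $T\ge C\delta/\gamma^2$, the number of available blocks $q_1=\lfloor T/T_0\rfloor-1$ satisfies $q_1\ge\delta T/2\ge q_0$. Take $m=\min\{m_0,\lfloor q_1/q_0\rfloor\}$ and $q=\lfloor q_1/m\rfloor\ge q_0$. Then
\[
m\sqrt q\ge\sqrt{mq_1/2}\ge c\min\big\{\sqrt{m_0\delta T},\ \gamma T\big\}.
\]
Lemma \ref{lem:count} completes the proof.
\end{proof}

\section{Dependence on the Recovery Time}\label{sec:rec}
A system that recovers quickly cannot have many slow closed-loop modes. This replaces the scale $\gamma$ in the covering number by $1/\tau$.

\begin{lemma}\label{lem:rec}
On a $\tau$-recoverable system, every $K\in\cS$ satisfies $\norm{M^K}_*^2\le C_\kappa r(1/\tau)/\gamma$.
\end{lemma}
\begin{proof}
Let $F=A+BK$. As in the proof of \eqref{eq:phi}, it suffices to show that $\norm{F^k-F_0^k}_F^2\le C_\kappa nN(1/\tau)e^{-\gamma k}$.

\medskip\noindent\emph{The class $\cS_Z$.}
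Let $\omega\in\TT$, and let $y$ be a complex row vector with $yB=0$. Along a recovery trajectory we have $ye_{j+1}=yFe_j$. Telescoping gives $ye_0=\sum_j\omega^{-j-1}y(\omega-F)e_j$. Maximizing over real unit vectors $e_0$,
\[
\norm y\le\sqrt2\,\tau\,\norm{y(\omega-F)}.
\]
Set $\delta=1/(3\kappa^2\tau)$, and suppose that $n+1$ eigenvalues of $F$ lie within $2\delta$ of $\omega$. Some nonzero combination $y$ of the corresponding rows of $H^{-1}$ has $yB=0$. It satisfies $\norm{y(\omega-F)}\le2\delta\kappa^2\norm y$, which contradicts the display. The same argument applies to $F_0$.

Each eigenvalue of modulus above $1-\delta$ lies within $2\delta$ of a center of the cover of $Z$. Hence $\nu\le2nN(\delta)$ in Lemma \ref{lem:frob}. Finally, $N(\delta)\le C_\kappa N(1/\tau)$.

\medskip\noindent\emph{The class $\Sall$.}
Let $m=\lceil2\kappa^2\tau\rceil$. A recovery trajectory from a unit vector $e_0$ has $\norm{e_j}\le\tau/m$ for some $j<m$. Then $\norm{F^{m-j}e_j}\le1/2$, and $F^me_0-F^{m-j}e_j$ lies in the range of $[B,FB,\dots,F^{m-1}B]$. Projecting onto this range shows that $F^m$ is within $1/2$ of a matrix of rank at most $nm$.

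For $ml\le k$, it follows that $F^k$ is within $\kappa^22^{-l}$ of a matrix of rank at most $nml$. The same holds for $F_0^k$. So the singular values of $F^k-F_0^k$ satisfy $\sigma_{2nml+1}\le2\kappa^22^{-l}$. This also holds for $ml>k$, because the rank is at most $nk$. Thus $\sum_i\sigma_i\le8\kappa^2nm$. Multiplying by $\sigma_1\le2\kappa^2e^{-\gamma k}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
For (i), update $M^t$ as in Algorithm \ref{alg}, with $\eta=\sqrt{r(1/\tau)/(\tau T)}/(LW)$. By \eqref{eq:cs}, $\norm{\nabla\ell_t}_*\le2LW/\sqrt\gamma$ and $\norm{\Delta_t}\le4\eta LW^2/\gamma$. Let $v_k(e)$ be recovery inputs for the initial error $e$, and play
\[
u_t=u_t(M^t)+\sum_{j=1}^tv_{t-j}(\Delta_j).
\]
By \eqref{eq:track} and superposition, $\sum_t\norm{z_t-z_t(M^t)}\le\tau\sum_t\norm{\Delta_t}$. Together with \eqref{eq:ogd} and Lemma \ref{lem:rec}, this bounds the regret by
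\[
\frac{C_\kappa r(1/\tau)}{\gamma\eta}+\frac{6\eta\tau TL^2W^2}\gamma\le C_\kappa\mathcal R_\tau.
\]

For (ii), apply Lemma \ref{lem:hard} with $\delta=6/\tau$, taking $Z=\TT$ in the case of $\Sall$. We have $r(6/\tau)\ge r(1/\tau)/6$, so the expected regret is at least $c\gamma^{-1}\min\{\gamma\tau T,\sqrt{r(1/\tau)\tau T}\}$. The assumption on $T$ makes the second term the smaller one. Rescale to the disturbances $Ww_t$ and the costs $LWc_t(z/W)$.
\end{proof}

\section{Optimality of Spectral Controllers}\label{sec:spec}
Let $\mu_\alpha=(\alpha^k)_{k<m}$, and let $(\sigma_j,\phi_j)$ be the eigenpairs of the Hankel matrix $\int_0^{1-\gamma}\mu_\alpha\mu_\alpha^\top d\alpha$ in decreasing order. Let $\mathcal M_{h,m}$ be the space of sequences with $M_k=\sum_{j\le h}\phi_j(k)P_j$ for $k<m$ and $M_k=0$ afterwards, where $P_j\in\mathbb R^{n\times d}$. When $K_0=0$, these are the spectral controllers of \cite{osc}. The approximation argument below follows theirs.

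\begin{proposition}
Let $\cS=\cS_{\{1\}}$, $T\ge r/\gamma$ and $\bar T=\kappa(1+\norm B)T$. There are $m=O(\gamma^{-1}\log\bar T)$ and $h=O(\log m\log\bar T)$ such that Algorithm \ref{alg}, run over $\K\cap\mathcal M_{h,m}$, has regret at most $C_\kappa\mathcal R$.
\end{proposition}
\begin{proof}
Applying the triangle inequality to sequences with one nonzero term gives, for every $M$,
\begin{equation}\label{eq:young}
\norm M_*\le C\kappa^3(1+\norm B)\gamma^{-1}\sum_ke^{\gamma k/4}\norm{M_k}_F.
\end{equation}
Let $p_k(\alpha)=\sum_{j\le h}\phi_j(k)\,\phi_j^\top\mu_\alpha$ for $k<m$, and $p_k=0$ otherwise. For $K\in\cS$, the sequence $M_k=(K-K_0)p_k(A+BK)$ lies in $\mathcal M_{h,m}$. Diagonalizing $A+BK$,
\[
\norm{M_k-M_k^K}_F\le2\kappa^3\sqrt r\,\epsilon_k,\qquad
\epsilon_k=\max_{0\le\alpha\le1-\gamma}|p_k(\alpha)-\alpha^k|.
\]
For $k\ge m$ we have $\epsilon_k\le e^{-\gamma k}$. Take $m=\min\{T,\lceil C\gamma^{-1}\log\bar T\rceil\}$. Since $r,1/\gamma\le T$, these terms contribute at most $1/(2T)$ when \eqref{eq:young} is applied to $M-M^K$.

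The polynomial $\phi_j^\top\mu_\alpha$ has degree below $m$, and its square integrates to $\sigma_j$. Expanding it in Legendre polynomials bounds it by $2m\sqrt{\sigma_j}$ on $[0,1-\gamma]$. So $\epsilon_k\le2m\sum_{j>h}\sqrt{\sigma_j}$ for $k<m$. By \cite{bt}, every real positive semidefinite $m\times m$ Hankel matrix satisfies $\sigma_j\le C\sigma_1e^{-cj/\log m}$. Here $\sigma_1\le m$ and $e^{\gamma m}\le\bar T^C$. Thus $h=O(\log m\log\bar T)$ makes the terms with $k<m$ contribute at most $1/(2T)$ as well.

Hence $\norm{M-M^K}_*\le1/T$. By \eqref{eq:cs} and Lemma \ref{lem:size}, we have $M\in\K$ and $\norm M_*^2\le C_\kappa r/\gamma$. Moreover $\sum_t|\ell_t(M)-\ell_t(M^K)|\le C_\kappa GW^2\gamma^{-3/2}\le C_\kappa\mathcal R$. Now apply Lemma \ref{lem:learn}.
\end{proof}

\section{Conclusion and Discussion}
The regret of online spectral control can be improved from $\tilde O(\gamma^{-4}\sqrt T)$ to order $\gamma^{-5/2}\sqrt{\min\{d,n\}T}$, and for long horizons no further. Its restriction to real poles also lowers the best achievable regret: on systems with many more states than inputs, removing it costs a factor $\gamma^{-1/2}$ in the worst case.

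Three limitations remain. The bounds match for fixed $\kappa$, and we have not determined the optimal dependence on $\kappa$. They are worst-case over systems, so a particular system may be easier. Finally, each projection in Algorithm \ref{alg} is a convex program, and we do not claim the polylogarithmic running time of \cite{osc} for it.

\begin{thebibliography}{99}\small
\bibitem{gpc} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{log} N. Agarwal, E. Hazan and K. Singh. Logarithmic regret for online control. \emph{NeurIPS}, 2019.
\bibitem{sls} J. Anderson, J. Doyle, S. Low and N. Matni. System level synthesis. \emph{Annual Reviews in Control} 47, 2019.
\bibitem{bcks} B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: rational Krylov methods. \emph{SIAM J. Numer. Anal.} 59, 2021.
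\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{osc} A. Brahmbhatt, G. Buzaglo, S. Druchyna and E. Hazan. A new approach to controlling linear dynamical systems. arXiv:2504.03952, 2025.
\bibitem{chang} T.-J. Chang. A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems. arXiv:2608.02375, 2026.
\bibitem{cohen} A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour and K. Talwar. Online linear quadratic control. \emph{ICML}, 2018.
\bibitem{gil} M. Gil'. Perturbations of functions of diagonalizable matrices. \emph{Electron. J. Linear Algebra} 20, 2010.
\bibitem{kdk} R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. \emph{NeurIPS}, 2023.
\bibitem{mx} V. Mehrmann and H. Xu. Choosing poles so that the single-input pole placement problem is well conditioned. \emph{SIAM J. Matrix Anal. Appl.} 19, 1998.
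\bibitem{mv} H. Montgomery and R. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2) 8, 1974.
\bibitem{xu} Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
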